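# The Constant 2 Is Asymptotically Optimal for Deterministic Methods Built on the Multiobjective Proximal Gradient Subproblem with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated proximal gradient method for convex composite multiobjective optimization reduces the merit function $u_0$ to at most $2LR/(N(N+3))$ by solving $N$ offset subproblems. Here $L$ is the smoothness constant and $R$ is the standard squared Pareto radius. For one smooth objective, a better extrapolation asymptotically halves this bound. We show that this gain disappears as the number $m$ of objectives grows. We consider all deterministic methods that access the problem only through the solutions and optimal values of $N$ subproblems, with arbitrary history-dependent stepsizes, extrapolated points and offset points. For each such method, in any dimension at least $3N+2$, we construct a smooth unconstrained problem on which its output satisfies
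$$u_0(\hat x)\ge\bigl(2-Cm^{-1/16}-CN^{-1/8}\bigr)\frac{LR}{N^2}.$$
Thus the number of objectives needed to approach the constant $2$ does not grow with $N$. The objectives even have the same minimizers. The absolute constant $C$ is large, so the bound says nothing for small $m$. Methods that read individual objective values or gradients are not covered.

**Keywords:** multiobjective optimization, accelerated proximal gradient method, history-dependent momentum, lower complexity bound, optimized gradient method

**MSC Classification:** 65K05, 90C25, 90C29, 90C60

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}F(x)=\bigl(F_1(x),\dots,F_m(x)\bigr),\qquad F_i=f_i+g_i,\tag{1}$$
where every $f_i$ is convex with an $L$-Lipschitz gradient and every $g_i$ is closed, proper and convex. The methods of Tanabe, Fukuda and Yamashita [2, 3, 4] solve one subproblem per iteration. It minimizes a quadratic term plus the maximum of $m$ models, each shifted by the value of its own objective at the current iterate. Huang [1] allows the momentum to depend on the trajectory. For the coefficient $\beta_k=(k-1)/(k+2)$ and stepsize $1/L$, that paper bounds the merit function by
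$$u_0(x^N)\le\frac{2LR}{N(N+3)}.\tag{2}$$

Can a better inertial term, perhaps one that reacts to the whole trajectory, improve the constant $2$? For one smooth objective it can. The subproblem is then a gradient step, and the optimized gradient method (OGM) of Drori and Teboulle [5] and Kim and Fessler [6] combines $N$ such steps to reach $LR/(N+1)^2$. Drori [7] proved that OGM is optimal. Jang, Das Gupta and Ryu [8] obtained the same gain for one composite objective.

The lower bounds known to us leave the multiobjective question open. A constrained linear example of Taylor, Hendrickx and Glineur [9] attains $2LR/(N^2+5N+2)$ for the coefficient used in (2). Suh et al. [10] proved that this is the exact scalar worst case of that rule, but the example does not exclude better rules. Yang et al. [11] rule out a universal improvement of the little-$o$ rate for Chambolle–Dossal momentum. Sampaio [12] transfers scalar lower bounds to Pareto stationarity. The scalar bounds that hold for all methods give only the constant $1$.

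We close the gap between $1$ and $2$, in the limit of many objectives, for *subproblem methods*. These are the deterministic methods that learn about (1) only from solutions and optimal values of the offset subproblem. Table 1 places the result.

**Table 1.** Coefficient of $LR/N^2$ in the worst case, as $N\to\infty$.

| Methods | Objectives | Upper bound | Lower bound |
|---|---|---|---|
| the rule $\beta_k=(k-1)/(k+2)$ | any $m$ | $2$ [1] | $2$ [9] |
| all deterministic first-order methods | $m=1$ | $1$ [6, 8] | $1$ [7, 8] |
| all subproblem methods | any fixed $m$ | $2$ [1, 3] | $2-Cm^{-1/16}$ (Corollary 5.2) |

Two obstacles separate this result from a scalar lower bound. First, $u_0$ involves a minimum over the objectives, so all of them must remain far from optimal. Scalar hard instances are zero-chains, whose gradients disclose one new coordinate per call. None of our objectives can be a zero-chain, because OGM would then contradict the bound. Their gradients must have tails in unexplored coordinates, and the subproblem must hide these tails. Second, the method controls the offsets and can use them to favor an objective whose tail is visible.

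Our contributions are as follows.

- We construct families of smooth convex functions with a replacement property. A member whose gradient has a tail can be replaced by one without a tail, whose model is at least as large on the explored subspace for every explored offset point.
- We confine each replacement to a thin band of function values. One objective can then carry many replacements, which makes $m$ independent of $N$.
- We deduce that the optimal coefficient for subproblem methods tends to $2$ as $m,N\to\infty$, in dimension at least $3N+2$. The hard problems are smooth and unconstrained, and their objectives share their minimizers.

Three ingredients are borrowed: smoothing a maximum by a strongly convex penalty [13], building hard instances from smoothed chains of affine functions [7], and hiding coordinates by an adaptive rotation [14, 15].

Section 2 sets up notation, and Section 3 defines the class of methods. Section 4 constructs the families and proves the replacement property. Section 5 proves the lower bound, and Section 6 lists what remains open.

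## 2 Preliminaries

Let $X=\bigcap_i\operatorname{dom}g_i$. A point $x\in X$ is weakly Pareto optimal if no point of $X$ is strictly better in every objective. The set $X^*$ of these points is the zero set of the merit function
$$u_0(x)=\sup_{z\in X}\min_{1\le i\le m}\{F_i(x)-F_i(z)\}.$$
The radius $R$ comes from the hypothesis used in [1, 3, 4].

**Assumption 2.1.** Let $x^0\in X$ and $\mathcal L_0=\{x\in X:F(x)\le F(x^0)\}$. For each $x\in\mathcal L_0$, some $p\in X^*$ satisfies $F(p)\le F(x)$, and
$$R=\sup_{w\in F(X^*\cap\mathcal L_0)}\ \inf_{F(z)=w}\|z-x^0\|^2<\infty.$$

Suppose all $F_i$ have the same nonempty set of minimizers. Then this set is $X^*$, Assumption 2.1 holds, and
$$R=\operatorname{dist}(x^0,X^*)^2,\qquad u_0(x)=\min_i\{F_i(x)-\min F_i\}.\tag{3}$$

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $\Delta_r$ for the unit simplex in $\mathbb R^r$ and $t_+=\max\{t,0\}$. We put $V_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $V_0=\{0\}$, and let $\Pi_k$ be the orthogonal projection onto $V_k$.

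**Lemma 2.1.** Let $\Pi$ be an orthogonal projection, and let $\pi_j(x)=\alpha_j-\langle q_j,\Pi x\rangle$ with $\|q_j\|\le G$ for $j=1,\dots,r$. Write $q_\mu=\sum_j\mu_jq_j$, and define the *smoothed maximum*
$$\varphi(x)=\max_{\mu\in\Delta_r}\Bigl\{\sum_j\mu_j\pi_j(x)-\tfrac12\|q_\mu\|^2\Bigr\}.$$
Then $\varphi$ is convex and $1$-smooth. For every maximizer $\mu$ at $x$, we have $\nabla\varphi(x)=-\Pi q_\mu$ and
$$\max_j\pi_j(x)-\tfrac12G^2\le\varphi(x)\le\max_j\pi_j(x),\qquad \mu_j>0\ \Rightarrow\ \pi_j(x)\ge\varphi(x)-2G^2.\tag{4}$$

*Proof.* On $\operatorname{conv}\{q_j\}$, define
$$h(q)=\tfrac12\|q\|^2-\max\Bigl\{\sum_j\mu_j\alpha_j:\mu\in\Delta_r,\ q_\mu=q\Bigr\}.$$
This function is closed and $1$-strongly convex, and $\varphi(x)=h^*(-\Pi x)$. This gives convexity, smoothness and the gradient formula. The two-sided bound follows from the definition. Finally, $\mu$ is a maximizer exactly when it is supported on indices that maximize $\pi_j(x)-\langle q_j,q_\mu\rangle$. Since $|\langle q_j,q_\mu\rangle|\le G^2$, the last claim follows. ∎

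## 3 Proximal gradient methods with arbitrary history dependence

### 3.1 Subproblem and optimality condition

Given $\ell>0$, an offset point $\xi\in X$ and a point $y\in\mathbb R^n$, the subproblem of [1, 3] is
$$\min_{z\in\mathbb R^n}\ \max_{1\le i\le m}\bigl\{f_i(y)+\langle\nabla f_i(y),z-y\rangle+g_i(z)-F_i(\xi)\bigr\}+\frac\ell2\|z-y\|^2.\tag{5}$$
Its unique solution is denoted by $p_\ell(\xi,y)$. Our examples have $g_i=0$, so their models are affine. We need the optimality condition for an infinite set of such models.

**Lemma 3.1.** Let $\psi$ be the maximum of a nonempty compact set of affine functions. Let $\bar z$ minimize $\psi+\frac\ell2\|\cdot-y\|^2$, with value $v$. Then some finite convex combination $\overline M$ of these functions satisfies
$$\bar z=y-\nabla\overline M/\ell,\qquad \min_z\Bigl\{\overline M(z)+\frac\ell2\|z-y\|^2\Bigr\}=v.$$

*Proof.* We have $\ell(y-\bar z)\in\partial\psi(\bar z)$. This subdifferential is the convex hull of the slopes of the functions active at $\bar z$. The corresponding combination has $\overline M(\bar z)=\psi(\bar z)$ and $\nabla\overline M=\ell(y-\bar z)$, so $\bar z$ also minimizes $\overline M+\frac\ell2\|\cdot-y\|^2$. ∎

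### 3.2 Subproblem methods

> **Algorithm 1** (subproblem method with $N$ calls)
>
> **Input:** $m$, $n$, $N$, $x^0$, $L$ and an upper bound $\bar R$ on $R$.
>
> For $k=1,\dots,N$:
> 1. Choose $\ell_k>0$, $\xi^k\in X$ and $y^k\in\mathbb R^n$ by any deterministic rule that uses only the input and the earlier replies.
> 2. Receive $x^k=p_{\ell_k}(\xi^k,y^k)$ and the optimal value $v_k$ of (5).
>
> **Output:** any point $\hat x$ determined by the input and the replies.

We require neither $\ell_k\ge L$ nor a span condition. The class contains the methods of [3, 4] and the rational rules of [1]. It contains the root rules of [1] whenever their parameters are computed from the iterates, as in the experiments there. It also allows OGM-type corrections, unlimited memory, restarts triggered by the iterates, frozen offsets ($\xi^k=x^0$) and steepest descent directions ($\xi^k=y^k$).

We use two known upper bounds.

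**Proposition 3.1.**

(i) [1, Theorem 6.1] Under Assumption 2.1, take $\ell_k=L$, $\xi^k=x^{k-1}$, $y^1=x^0$ and $y^{k+1}=x^k+\frac{k-1}{k+2}(x^k-x^{k-1})$. Then (2) holds.

(ii) [6] If $f$ is convex and $L$-smooth with a minimizer $x^*$, then $N$ gradient evaluations of OGM produce $\hat x$ with $f(\hat x)-f(x^*)\le L\|x^0-x^*\|^2/(N+1)^2$.

For $m=1$ and $g_1=0$, a call determines $\nabla f_1(y)=\ell(y-p_\ell(\xi,y))$. In that case OGM is a subproblem method.

## 4 Key inequalities and the hard families

Fix an integer $T\ge22$ and set
$$\varepsilon=\frac1T,\qquad \kappa=\frac12+3\varepsilon,\qquad \tau=4T^3,\qquad K=22\tau^2,\qquad Q=80T^2K=28160\,T^8.$$
Let $N\ge Q$ and $d=N+1$. All functions in this section are defined on $\mathbb R^d$, which we identify with $V_d\subset\mathbb R^{d+T}$. Define slopes, levels and tailed vectors by
$$\gamma_j=\frac{\varepsilon d}{\varepsilon d+j}\quad(j\ge1),\qquad c_j=\kappa\varepsilon d\,\gamma_j,\qquad q_j=\sum_{t=0}^{T-1}(1-\varepsilon t)\gamma_{j+t}e_{j+t}\quad(1\le j\le d).$$

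The first lemma is the source of the factor $2$. For the vectors $\gamma_je_j$, which have no tails, its last inequality would force $c_j-c_{j+1}\ge\gamma_j^2$. With tails, about half of that suffices.

**Lemma 4.1.** For $1\le i\le j<d$,
$$\frac1{8T^2}\le c_j-c_{j+1}\le1,\qquad c_j-c_{j+1}\ge\langle q_j-q_{j+1},q_i\rangle+\frac1\tau.\tag{6}$$

*Proof.* We have $\varepsilon/2\le\gamma_j\le1$. For $0\le t\le T$, the ratio $\gamma_{j+t}/\gamma_j$ is at least $1-T^2/d$. Since $d\ge2T^3$, this gives $\gamma_{j+t}^2\ge(1-\varepsilon)\gamma_j^2$. Using $\kappa\le1$, we obtain
$$1\ge c_j-c_{j+1}=\kappa\gamma_j\gamma_{j+1}\ge(\tfrac12+2\varepsilon)\gamma_j^2,$$
which proves the first claim.

Next, $q_j-q_{j+1}=\gamma_je_j-\varepsilon\sum_{t=1}^T\gamma_{j+t}e_{j+t}$. Put $w=(1-\varepsilon(j-i))_+$, an integer multiple of $\varepsilon$ in $[0,1]$. Coordinate $j+t$ of $q_i$ equals $(w-\varepsilon t)_+\gamma_{j+t}$. Therefore
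$$\langle q_j-q_{j+1},q_i\rangle\le\gamma_j^2\Bigl(w-(1-\varepsilon)\frac{w^2-\varepsilon w}2\Bigr)\le\gamma_j^2\Bigl(w-\frac{w^2}2+\varepsilon\Bigr)\le(\tfrac12+\varepsilon)\gamma_j^2.$$
The second claim follows because $\varepsilon\gamma_j^2\ge\varepsilon^3/4=1/\tau$. ∎

**Definition 4.1 (Chains and wall).** For $1\le r,s\le d$, let
$$\varphi_{r,s}(x)=\max_{\mu\in\Delta_r}\Bigl\{\sum_{j=1}^r\mu_j\Bigl(c_j-\frac{(s-j)_+}\tau-\langle q_j,\Pi_rx\rangle\Bigr)-\frac12\|q_\mu\|^2\Bigr\},\qquad S=\varphi_{d,1}.$$
Let $W$ be the smoothed maximum, with $\Pi$ the identity, of the affine functions
$$0,\qquad c_j-\tau-(1-\varepsilon)\gamma_jx_j,\qquad c_j-\tau-2T\gamma_jx_j\qquad(1\le j\le d).$$
Put $H=\max\{S,W\}$.

Thus $\varphi_{r,s}$ is the chain $S$ cut off after coordinate $r$, with the pieces before $s$ lowered. The wall $W$ will hide it away from the level $c_s$. Lemma 2.1 applies to all these functions with $G=2T$. Since $G^2=\varepsilon\tau$, both error terms in (4) are at most $\tau/2$. The zero piece gives $W\ge0$.

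**Lemma 4.2.** Let $1\le k\le d$ and $y\in V_{k-1}$.

(i) With $r'=\min\{r,k\}$, we have $\varphi_{r,s}(y)=\varphi_{r',s}(y)$ and $\Pi_k\nabla\varphi_{r,s}(y)=\nabla\varphi_{r',s}(y)$. Every maximizer for $\varphi_{r',s}(y)$, padded with zeros, is a maximizer for $\varphi_{r,s}(y)$.

(ii) $H(y)\ge S(y)\ge c_k-\tau/2$.

(iii) If $W(y)>S(y)$, then $\nabla W(y)\in V_k$.

*Proof.* (i) For $r\le k$ it suffices to note that $\nabla\varphi_{r,s}\in V_r$. Let $r>k$, and let $\mu\in\Delta_k$ be a maximizer for $\varphi_{k,s}(y)$. At $\mu$, the expression defining $\varphi_{r,s}(y)$ has partial derivatives
$$D_j=c_j-(s-j)_+/\tau-\langle q_j,y+q_\mu\rangle.$$
For $j\ge k$ we have $\langle q_j,y\rangle=0$. Hence, for $k\le j<r$, (6) gives
$$D_j-D_{j+1}\ge c_j-c_{j+1}-1/\tau-\langle q_j-q_{j+1},q_\mu\rangle\ge0.$$
So $\mu$ remains optimal on $\Delta_r$. The two gradients are $-\Pi_rq_\mu$ and $-\Pi_kq_\mu$.

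(ii) The $k$th piece of $S$ equals $c_k$ at $y$. Apply (4).

(iii) If $\nabla W(y)\notin V_k$, some piece with index $j>k$ has positive weight. Its value at $y$ is $c_j-\tau$. Then (4) and (ii) give $W(y)\le c_k-\tau/2\le S(y)$. ∎

A *mixture* is a convex combination $A=\sum\rho_{r,s}\varphi_{r,s}$ over pairs with $r\le s+K$. We regard the weights as part of the mixture and define its *height* as $c(A)=\sum\rho_{r,s}c_s$. The next lemma shows that $A$ can be close to $H$ only where $H$ is close to this height.

**Lemma 4.3.** For all $x\in\mathbb R^d$, all $j\le r\le d$ and every mixture $A$,
$$c_j-\langle q_j,\Pi_rx\rangle\le H(x)+3\tau-\varepsilon|H(x)-c_j|,\tag{7}$$
$$A(x)\le H(x)+25\tau-|H(x)-c(A)|/\tau.\tag{8}$$
In particular,
$$A(x)\ge H(x)-4\tau\quad\Longrightarrow\quad|H(x)-c(A)|\le2K.\tag{9}$$

*Proof.* Put $w=H(x)-c_j+2\tau$. Every piece of $W$ is at most $H(x)+\tau/2$. For $j\le i\le\min\{j+T-1,d\}$, (6) gives $c_i\ge c_j-T\ge c_j-\tau/2$. Hence
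$$-2T\gamma_ix_i\le w\quad\text{for these }i,\qquad -(1-\varepsilon)\gamma_jx_j\le w.$$
If $w\ge0$, summing at most $T$ terms gives $-\langle q_j,\Pi_rx\rangle\le w/2$. If $w<0$, all these $x_i$ are positive, so
$$-\langle q_j,\Pi_rx\rangle\le-\gamma_jx_j\le w/(1-\varepsilon)\le(1+\varepsilon)w.$$
In both cases $-\langle q_j,\Pi_rx\rangle\le w-\varepsilon|w|$, which implies (7).

Now let $j\le r\le s+K$. By (6),
$$|H(x)-c_s|\le|H(x)-c_j|+(s-j)_++K.$$
Since $\varepsilon\ge1/\tau$, inequality (7) bounds every piece of $\varphi_{r,s}$ by
$$H(x)+3\tau+K/\tau-|H(x)-c_s|/\tau.$$
As $K/\tau=22\tau$, this proves (8) for $\varphi_{r,s}$. Averaging and the triangle inequality prove it for $A$. Finally, (9) follows from $29\tau^2\le2K$. ∎

We say that $y\in V_{k-1}$ *leaks at stage $k$* if $S(y)\ge H(y)-\tau$ and $\nabla S(y)\notin V_k$. At such a point, the function
$$B_k=\varphi_{k,\max\{1,k-K\}}$$
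can stand in for $S$.

**Lemma 4.4.** We have $B_k\le S$ on $V_{k-1}$. If $y$ leaks at stage $k$, then
$$|H(y)-c_k|\le K,\qquad B_k(y)=S(y),\qquad\nabla B_k(y)=\Pi_k\nabla S(y).$$

*Proof.* On $V_{k-1}$, Lemma 4.2(i) gives $B_k\le\varphi_{k,1}=S$.

Suppose $y$ leaks, and choose a maximizer $\mu\in\Delta_k$ for $S(y)$. If $\mu_j>0$, then (4) gives $c_j-\langle q_j,y\rangle\ge H(y)-2\tau$. By (7), $|H(y)-c_j|\le5T\tau$.

Since $\nabla S(y)\notin V_k$, some index in the support of $\mu$ exceeds $k-T$. Thus $|H(y)-c_k|\le6T\tau\le K$. Every index $j$ in the support now satisfies $c_j-c_k\le11T\tau$, so (6) gives $k-j\le88T^3\tau=K$.

None of the pieces used by $\mu$ is therefore lowered in $B_k$. Hence $B_k(y)=S(y)$, and $\mu$ is a maximizer for $B_k(y)$. The gradient identity follows. ∎

**Definition 4.2 (The families).** For $1\le k\le d$, let $\mathcal A_k$ be the set of mixtures that use only pairs with $r\le k$ and satisfy $|c(A)-c_k|\le3K$. Note that $B_k\in\mathcal A_k$. Let $\mathcal F_k$ consist of the functions
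$$E=\max_{\substack{\nu\in\Delta_4\\ \nu_1\le\theta_1,\ \nu_2\le\theta_2}}\Bigl\{\nu_1(A_1+b)+\nu_2(A_2+\tau)+\nu_3W+\nu_4S-\frac\tau2(\nu_1^2+\nu_2^2+\nu_3^2)\Bigr\},\tag{10}$$
where $A_1,A_2\in\mathcal A_k$, $b\in[\tau,3\tau]$, and the *caps* $\theta_1,\theta_2$ lie in $[0,1]$. Zero caps give the *base function*
$$\Phi=\max_{0\le t\le1}\{tW+(1-t)S-\tau t^2/2\},$$
which belongs to every $\mathcal F_k$. The $k$th *band* is the closed set $Z_k=\{x:|H(x)-c_k|\le5K\}$.

The maximizer $\nu$ in (10) is unique. The parameters range over a compact set, and $E(x)$ and $\nabla E(x)$ depend continuously on them.

A feasible $\nu$ is optimal at a point exactly when some $\lambda\in\mathbb R$ has the following two properties. The $j$th partial derivative of the bracket is at least $\lambda$ if $\nu_j>0$. It is at most $\lambda$ if $j\in\{3,4\}$ or $\nu_j<\theta_j$. In particular, $\lambda\ge\max\{S,W-\tau\}\ge H-\tau$. At that point we therefore have
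$$\begin{aligned}
\nu_j>0\ &\Longrightarrow\ A_j\ge H-4\tau\qquad(j=1,2),\\
\nu_3>0\ &\Longrightarrow\ W>S,\\
\nu_4>0\ &\Longrightarrow\ S=\lambda\ge H-\tau.
\end{aligned}\tag{11}$$

**Lemma 4.5.** Every $E\in\operatorname{conv}\mathcal F_k$ is convex and $(1+12\varepsilon)$-smooth. It satisfies $0\le E-\Phi\le29\tau$, and $E=\Phi$ outside $Z_k$.

*Proof.* It suffices to treat $E\in\mathcal F_k$, which is a maximum of convex functions. By Danskin's theorem,
$$\nabla E=\nu_1\nabla A_1+\nu_2\nabla A_2+\nu_3\nabla W+\nu_4\nabla S.\tag{12}$$
The vector $(\nu_1,\nu_2,\nu_3)$ is the projection of $\tau^{-1}(A_1+b-S,\ A_2+\tau-S,\ W-S)$ onto a fixed convex set. Each of the three differences is $2G$-Lipschitz. Thus
$$\sum_{j\le3}|\nu_j(x)-\nu_j(x')|\le6G\|x-x'\|/\tau.$$
The four gradients in (12) are $1$-Lipschitz and have norm at most $G$. Hence $\nabla E$ has Lipschitz constant at most $1+12G^2/\tau=1+12\varepsilon$.

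Clearly $E\ge\Phi\ge H-\tau/2$, while (8) gives $E\le H+28\tau$. If $E(x)>\Phi(x)$, then $\nu_1>0$ or $\nu_2>0$. By (11) and (9), $|H(x)-c_k|\le2K+3K$, so $x\in Z_k$. ∎

The central step is the following replacement property. It merges the two mixtures of $E$ into one, which frees a slot for $B_k$. The shift $b$ stays in $[\tau,3\tau]$, so repeated replacements accumulate no loss.

**Lemma 4.6.** Let $1\le k,r\le d$, $y\in V_{k-1}$ and $E\in\mathcal F_r$.

(i) If $r<k$ and $y$ does not leak at stage $k$, then $\nabla E(y)\in V_k$.

(ii) In all other cases, there is $\widetilde E\in\mathcal F_k$ such that
$$\nabla\widetilde E(y)=\Pi_k\nabla E(y),\qquad \widetilde E(y)-\widetilde E(\xi)\ge E(y)-E(\xi)\quad\text{for all }\xi\in V_{k-1}.\tag{13}$$

*Proof.* Let $\nu$ and $\lambda$ be the maximizer and a multiplier for $E(y)$. By (11) and Lemma 4.2(iii), $\nu_3\nabla W(y)\in V_k$. If $y$ does not leak, (11) also gives $\nu_4\nabla S(y)\in V_k$. Since $\nabla A_j\in V_r$, formula (12) proves (i).

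*Construction for (ii).* Obtain $A_j'$ from $A_j$ by replacing the first index of each chain by its minimum with $k$. This preserves the height. By Lemma 4.2(i), $A_j'=A_j$ and $\nabla A_j'=\Pi_k\nabla A_j$ on $V_{k-1}$.

Put $\sigma=\nu_1+\nu_2$. Put $\rho=\nu_4$ if $y$ leaks, and $\rho=0$ otherwise. Define $\widetilde E$ by (10) with caps $\tilde\theta_1=\sigma$ and $\tilde\theta_2=\rho$, and with
$$\widetilde A_1=\frac{\nu_1A_1'+\nu_2A_2'}\sigma,\qquad \tilde b=\frac{\nu_1b+\nu_2\tau+2\tau\nu_1\nu_2}\sigma,\qquad \widetilde A_2=B_k.$$
If $\sigma=0$, take $\widetilde A_1=B_k$ and $\tilde b=\tau$ instead.

*Membership in $\mathcal F_k$.* We may assume $\sigma>0$. The number $\tilde b$ is a convex combination of $b$ and $\tau(1+2\nu_1)$, so it lies in $[\tau,3\tau]$.

Let $j\in\{1,2\}$ have $\nu_j>0$. By (11) and (9), $|c(A_j)-H(y)|\le2K$. Lemma 4.2(ii) then gives $c(A_j)\ge c_k-3K$. The bound $c(A_j)\le c_k+3K$ follows from $A_j\in\mathcal A_r$ when $r\ge k$, and from Lemma 4.4 when $y$ leaks. Hence $\widetilde A_1\in\mathcal A_k$.

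*The gradient.* We claim that $\tilde\nu=(\sigma,\rho,\nu_3,\nu_4-\rho)$ is optimal for $\widetilde E(y)$, with the same multiplier $\lambda$. The conditions on the last two weights are inherited from $\nu$. The first two weights equal their caps, so only lower bounds on their partial derivatives are needed. For the first,
$$\sigma\bigl(\widetilde A_1(y)+\tilde b\bigr)\ge\nu_1(\lambda+\tau\nu_1)+\nu_2(\lambda+\tau\nu_2)+2\tau\nu_1\nu_2=\sigma(\lambda+\tau\sigma).$$
For the second, $\rho>0$ implies $B_k(y)+\tau-\tau\rho\ge S(y)=\lambda$, by Lemma 4.4 and (11). This proves the claim. Formula (12), Lemma 4.4 and the first paragraph of the proof now give $\nabla\widetilde E(y)=\Pi_k\nabla E(y)$.

*The offsets.* Let $\xi\in V_{k-1}$. A feasible weight for $\widetilde E$ has the form $(t\sigma,\zeta_2,\zeta_3,\zeta_4)$, with $t\in[0,1]$ and $\zeta_2\in[0,\rho]$. The weight $(t\nu_1,t\nu_2,\zeta_3,\zeta_4+\zeta_2)$ is then feasible for $E$. At $\xi$, the bracket for $\widetilde E$ minus the bracket for $E$ equals
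$$\tau(2t-t^2)\nu_1\nu_2+\tau\bigl(\zeta_2-\zeta_2^2/2\bigr)+\zeta_2\bigl(B_k(\xi)-S(\xi)\bigr).$$
By Lemma 4.4, this is at most $\delta:=\tau\nu_1\nu_2+\tau(\rho-\rho^2/2)$. Thus $\widetilde E(\xi)\le E(\xi)+\delta$.

At $\xi=y$, the optimal weights $\tilde\nu$ and $\nu$ correspond to each other, with $t=1$ and $\zeta_2=\rho$. The difference is then exactly $\delta$. Hence $\widetilde E(y)=E(y)+\delta$, and (13) follows. ∎

## 5 Lower bound for subproblem methods

### 5.1 Main results

**Theorem 5.1.** Let $T\ge22$ be an integer, let $Q=28160\,T^8$, and suppose that
$$N\ge Q,\qquad m\ge3(Q+1)^2,\qquad n\ge3N+2.$$
Fix $L,\bar R>0$ and $x^0\in\mathbb R^n$. For every subproblem method with $N$ calls, there is a problem (1) with $g_i=0$ and convex $L$-smooth objectives such that:

(i) all objectives have the same nonempty set of minimizers, and Assumption 2.1 holds with $R\le\bar R$;

(ii) $|F_i-F_j|\le464\,T^5L\bar R/(N+1)^3$ on $\mathbb R^n$ for all $i,j$;

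(iii) the output satisfies
$$u_0(\hat x)\ge\Bigl(1-\frac{21}T\Bigr)\frac{2L\bar R}{(N+1)^2}.$$

Let $\omega(N,m,n)$ be the infimum, over subproblem methods with $N$ calls, of the worst-case value of $u_0(\hat x)$. The worst case is taken over problems with $g_i=0$, $L=1$ and $R\le1$.

**Corollary 5.2.** There is an absolute constant $C$ such that, for all $N,m\ge1$ and $n\ge3N+2$,
$$2-C\bigl(m^{-1/16}+N^{-1/8}\bigr)\le N^2\omega(N,m,n)\le2,\qquad\text{whereas}\qquad N^2\omega(N,1,n)\le1.$$

We first answer calls whose arguments lie in the subspaces $V_{k-1}$. A rotation then removes this restriction.

### 5.2 Answering the calls with a fixed number of objectives

**Proposition 5.1.** Let $m\ge3(Q+1)^2$. Suppose that calls $(\ell_k,\xi^k,y^k)$ with $\xi^k,y^k\in V_{k-1}$ arrive one at a time, for $k=1,\dots,N$. Each call can be given a reply $(z^k,v_k)\in V_k\times\mathbb R$ before the next arrives, so that at the end there are functions $F_1,\dots,F_m$ on $\mathbb R^d$ with these properties.

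(i) Each $F_i$ is convex and $(1+12\varepsilon)$-smooth. It satisfies $0\le F_i-\Phi\le29\tau$ and equals $\Phi$ outside $\bigcup_kZ_k$.

(ii) For every $k$, the subproblem (5) for these functions and the $k$th call has solution $z^k$ and optimal value $v_k$.

*Proof.* By (6), $|c_k-c_r|\le10K$ implies $|k-r|\le Q$. Together with Lemma 4.2(ii), this gives
$$Z_k\cap Z_r\ne\varnothing\ \Rightarrow\ |k-r|\le Q,\qquad\quad V_{k-1}\cap Z_r\ne\varnothing\ \Rightarrow\ r\le k+Q.\tag{14}$$
In particular, a point lies in at most $Q+1$ bands.

At call $k$ we will choose a label $\chi(k)\in\{1,\dots,m\}$ and a function $E_k\in\operatorname{conv}\mathcal F_k$. The provisional and final objectives are
$$F_i^k=\Phi+\sum_{r<k,\ \chi(r)=i}(E_r-\Phi),\qquad F_i=F_i^{N+1}.$$
For a differentiable function $E$, denote its model at call $k$ by
$$M_k[E](z)=E(y^k)+\langle\nabla E(y^k),z-y^k\rangle-E(\xi^k).$$

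*Step 1: the label.* Let
$$I_k=\{\chi(r):r<k,\ Z_r\cap\{\xi^k,y^k\}\ne\varnothing\}.$$
This set has at most $2(Q+1)$ elements. Choose $\chi(k)$ outside $I_k$, and outside $I_r\cup\{\chi(r)\}$ for every earlier call $r\ge k-Q$. At most $2(Q+1)^2+Q<m$ labels are excluded, so a choice exists.

*Step 2: the reply.* Put
$$\mathcal C_k=\bigl\{E\in\mathcal F_k\cup\{F_i^k:i\in I_k\}:\ \nabla E(y^k)\in V_k\bigr\},\qquad\psi_k=\max_{E\in\mathcal C_k}M_k[E].$$
The set $\mathcal C_k$ is nonempty, by Lemma 4.6(ii) applied to $\Phi\in\mathcal F_k$. Its models form a compact set. Reply with the minimizer $z^k$ and the minimum value $v_k$ of $\psi_k+\frac{\ell_k}2\|\cdot-y^k\|^2$.

Let $\overline M_k$ be the convex combination given by Lemma 3.1. Its slope lies in $V_k$, so $z^k\in V_k$. Define $E_k$ by combining the members of $\mathcal F_k$ that occur in $\overline M_k$, with their weights normalized to sum to one. If none occurs, put $E_k=\Phi$. Then
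$$\overline M_k\in\operatorname{conv}\bigl(\{M_k[E_k]\}\cup\{M_k[F_i^k]:i\in I_k\}\bigr).\tag{15}$$

*Step 3: the final objectives.* Calls with the same label are more than $Q$ apart. By (14), their bands are disjoint closed sets. Near any point, $F_i$ therefore coincides either with $\Phi$ or with a single $E_r$ of label $i$ whose band contains that point. On $\mathbb R^d$, convexity and a given Lipschitz bound on the gradient are local properties. Hence Lemma 4.5 proves (i).

*Step 4: the models in (15) survive.* Suppose $Z_r$ contains $\xi^k$ or $y^k$.

- If $r<k$, then $\chi(r)\in I_k$, so $\chi(r)\ne\chi(k)$.
- If $r=k$, then $\chi(r)\notin I_k$.
- If $r>k$, then $r\le k+Q$ by (14), so $\chi(r)\notin I_k\cup\{\chi(k)\}$.

For all other $r$, the difference $E_r-\Phi$ vanishes near both points. It follows that
$$M_k[F_{\chi(k)}]=M_k[E_k],\qquad M_k[F_i]=M_k[F_i^k]\quad(i\in I_k).\tag{16}$$
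By (15), the final model $\Psi_k=\max_iM_k[F_i]$ satisfies $\Psi_k\ge\overline M_k$ everywhere.

*Step 5: $\Psi_k\le\psi_k$ on $V_k$.* Fix $i$, and let $E$ be the function from Step 3 that coincides with $F_i$ near $y^k$. Since $F_i\ge E$ everywhere, we have $M_k[F_i]\le M_k[E]$.

Suppose first that $E=E_r$ with $r<k$, and that $y^k$ does not leak at stage $k$. Then $i\in I_k$, and Lemma 4.6(i) gives $\nabla F_i(y^k)\in V_k$. By (16), $F_i^k\in\mathcal C_k$ and $M_k[F_i]\le\psi_k$.

In every other case, $E$ is a convex combination of functions $E'$ to which Lemma 4.6(ii) applies. Here we regard $\Phi$ as a member of $\mathcal F_k$. By (13), each replacement $\widetilde E'$ belongs to $\mathcal C_k$ and satisfies $M_k[E']\le M_k[\widetilde E']$ on $V_k$. So again $M_k[F_i]\le\psi_k$ on $V_k$.

By Step 4 and Lemma 3.1, the function $\Psi_k+\frac{\ell_k}2\|\cdot-y^k\|^2$ is at least $v_k$ everywhere. By Step 5, it is at most $v_k$ at $z^k$. This proves (ii). ∎

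### 5.3 Proofs of the main results

*Proof of Theorem 5.1.* Let $x^*\in\mathbb R^d$ have all coordinates equal to $\kappa\varepsilon d/(1-\varepsilon)$. Translating and rescaling the variable, and multiplying all objectives by one positive number, turn subproblem methods into subproblem methods. We may therefore assume
$$x^0=0,\qquad L=1+12\varepsilon,\qquad\bar R=\|x^*\|^2=\frac{\kappa^2\varepsilon^2d^3}{(1-\varepsilon)^2}.$$

*The minimizers.* Consider any functions $F_i$ produced by Proposition 5.1. Since $d>Q$,
$$c_d=\frac{\kappa\varepsilon^2d}{1+\varepsilon}\ge\frac{\varepsilon^2d}4>20K.$$
We have $(1-\varepsilon)\gamma_jx_j^*=c_j$ for every $j$, and $x^*$ and the $q_j$ have nonnegative coordinates. Hence $W(x^*)=0$ and $S(x^*)\le-\varepsilon c_d\le-\tau$, which gives $\Phi(x^*)=-\tau/2$. On the other hand,
$$F_i\ge\Phi\ge H-\tau/2\ge-\tau/2$$
everywhere. Every minimizer of $\Phi$ thus has $H=0$ and lies outside all bands. Consequently, each $F_i$ has minimum $-\tau/2$ and exactly the same minimizers as $\Phi$. Since $\Phi\ge S$, Lemma 4.2(ii) with $k=d$ gives
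$$F_i(x)-\min F_i\ge c_d\qquad\text{for all }x\in V_N\text{ and all }i.\tag{17}$$

*The rotation.* Let the method make its $k$th call $(\ell_k,\hat\xi^k,\hat y^k)$ in $\mathbb R^n$. Choose a unit vector $o_k$ orthogonal to $o_1,\dots,o_{k-1}$ and to all $\hat\xi^j,\hat y^j$ with $j\le k$. Submit $\ell_k$ and the points
$$\xi^k=\sum_{j<k}\langle o_j,\hat\xi^k\rangle e_j,\qquad y^k=\sum_{j<k}\langle o_j,\hat y^k\rangle e_j$$
to the procedure of Proposition 5.1. Give the method the value $v_k$ and the point
$$\hat y^k+\sum_{j\le k}(z^k-y^k)_j\,o_j.$$

After the method outputs $\hat x$, choose a unit vector $o_d$ orthogonal to $o_1,\dots,o_N$, to the $2N$ submitted points, and to $\hat x$. This is possible because $n\ge3N+2$. Let $U$ have columns $o_1,\dots,o_d$, and put $\widehat F_i(x)=F_i(U^\top x)$.

By construction, $U^\top\hat\xi^k=\xi^k$, $U^\top\hat y^k=y^k$ and $U^\top\hat x\in V_N$. The models for $\widehat F$ depend on $z$ only through $U^\top z$. The $k$th subproblem for $\widehat F$ therefore has solution $\hat y^k+U(z^k-y^k)$ and value $v_k$. These are the replies that were given, so the method, run on $\widehat F$, outputs $\hat x$.

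*The estimates.* The functions $\widehat F_i$ are convex and $L$-smooth. They share their minimizers, one of which is $Ux^*$. Thus (3) proves (i). Part (ii) follows from $|\widehat F_i-\widehat F_j|\le29\tau=116T^3$ and $L\bar R\ge d^3/(4T^2)$. Finally, (3) and (17) give
$$\frac{u_0(\hat x)}{L\bar R}\ge\frac{c_d}{L\bar R}=\frac{2(1-\varepsilon)^2}{(1+\varepsilon)(1+6\varepsilon)(1+12\varepsilon)\,d^2}\ge\frac{2(1-21\varepsilon)}{(N+1)^2}.$$
This is (iii). ∎

*Proof of Corollary 5.2.* Both upper bounds follow from Proposition 3.1. For the lower bound, take the largest $T\ge22$ allowed by Theorem 5.1. Then $1/T=O(m^{-1/16}+N^{-1/8})$, and $N^2/(N+1)^2\ge1-2/N$. If no such $T$ exists, then $m$ or $N$ is bounded by an absolute constant, and the lower bound is negative once $C$ is large enough. ∎

**Remark 5.1 (Multipliers).** The weights in (15) are known at call $k$. By (16), they form an optimal multiplier vector of the final subproblem. Theorem 5.1 therefore remains true if each reply includes one optimal multiplier, chosen adversarially when it is not unique.

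**Remark 5.2 (The loss comes from the subproblem).** On the problems of Theorem 5.1, a method that can read $\nabla F_1$ may run OGM on $F_1$ alone. By (3) and Proposition 3.1(ii), it obtains $u_0(\hat x)\le L\bar R/(N+1)^2$. The restriction to subproblem methods is therefore essential for these examples. Likewise, a subproblem method attains this smaller bound when the objectives are identical. For fixed $T$, part (ii) shows that uniform differences of order $L\bar R/N^3$ between the objectives already force the bound in part (iii).

## 6 Conclusion

For deterministic methods that see only the solutions and values of the offset subproblem, the coefficient $2$ in (2) is the best one that holds for all numbers of objectives and all dimensions. History-dependent momentum, longer memory, other stepsizes and other offset points cannot lower it. For every $\delta>0$, a fixed number $m=O(\delta^{-16})$ of smooth objectives forces the coefficient $2-\delta$ at all sufficiently large horizons $N$, in dimension at least $3N+2$.

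We have not optimized the exponents or constants. The optimal coefficient for a given small $m$, in particular for $m=2$, is not determined here. The proof also leaves open randomized methods and methods that read the individual objective values.
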